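# Local Information and Nearly Exact Best Responses in Stochastic Fictitious Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Fudenberg and Takahashi showed that stochastic fictitious play among $M$ agents who observe only their own matches behaves in the long run like a representative-agent model, provided that $M>K+1$, where $K$ is the slope of the smoothed best response. They conjectured that, for aggregate play in games with a globally stable logit equilibrium, the required population size does not depend on $K$. We settle this conjecture. We first prove an approximate version of their theorem that holds in every game with no restriction on the slope, and whose benchmark is the exact best response dynamic. We then show that the representative-agent prediction is accurate, uniformly in $K$, in generic games with at most three strategies and in negative definite games. With four strategies the conjecture fails on an open set of games. Arbitrarily large populations can cycle through a strategy that the representative agent abandons, and this already happens when $K$ is a constant multiple of $M$.

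# 1 Introduction

Suppose that many agents are repeatedly paired to play a symmetric game, and that each learns only from his own encounters. In stochastic fictitious play (SFP), an agent forecasts his next opponent's strategy by the frequencies he has seen, and plays a smoothed best response to the forecast. Most of what is known about SFP concerns the "unitary" model, in which a single belief stands for the whole population (Fudenberg and Kreps [1993], Benaïm and Hirsch [1999], Hofbauer and Sandholm [2002]). These results describe agents with separate histories only if the differences between the histories eventually stop mattering.

Fudenberg and Takahashi [2008], henceforth "FT," give a condition under which they do. If $M$ agents are matched uniformly and use a smoothed best response with Lipschitz constant $K<M-1$, then beliefs merge and their limit set is internally chain-transitive for the unitary dynamic. However, smoothed best responses are meant to approximate exact ones, and $K$ diverges as the approximation improves. For a given population, the theorem is therefore silent about agents who optimize well. In their footnote 14, FT conjecture that this gap can be closed for aggregate play: if the unitary logit dynamic is globally stable at every high precision, then one population size should make its prediction accurate at all of these precisions.

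To see the difficulty, note that an agent never meets himself. In an anti-coordination game, an agent who has often used one strategy has seen it slightly less often than the others have, and so is slightly more inclined to use it again. The effect on beliefs is of order $1/M$, but with steep responses it is enough to divide the population into specialists. The question is whether a divided population moves, on average, as a homogeneous one does.

We begin with a version of FT's theorem in which the slope plays no role. In any game, if agents nearly optimize and the population is large, beliefs are eventually close to one another and to an internally chain-transitive set of the *exact* best response dynamic (Theorem 1). Agents may use different, even discontinuous, response functions, and they may be matched on a sparse network. We deduce that the approximation conjectured by FT is valid in generic games with two or three strategies (Theorem 2). In negative definite games of any size, we bound the error explicitly and uniformly over payoff perturbations (Theorem 3).

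Our main result is that the change of benchmark cannot be avoided (Theorem 4). There is an open set of four-strategy games in which the unitary logit dynamic is globally stable and gives one strategy vanishing probability. Yet in arbitrarily large populations there is positive probability that this strategy makes up more than a quarter of every agent's record infinitely often. The failure occurs at a precision proportional to $M$, so the linear relation between $M$ and $K$ in FT's theorem is needed even for approximate predictions about aggregates. By Theorem 2, four is the smallest number of strategies for which such a failure can be robust.

Our positive results say that beliefs end up near the unitary prediction, whereas FT's conjecture also asks that average play converge to a single point. Section 5 shows that this stronger property fails on an open set of three-strategy games, and that Theorem 2 needs its genericity assumption.

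# 2 Preliminaries

## 2.1 Stage Game

The stage game is symmetric, with a set $S$ of $m$ pure strategies and payoff function $u$, which we extend bilinearly to $\mathbb R^S\times\mathbb R^S$. The set of mixed strategies is $\Sigma$, and pure strategies are identified with its vertices. We write $|\cdot|$ for the sup-norm and $\|\cdot\|$ for the Euclidean norm. The set of mixed best responses to $\sigma$ is $BR(\sigma)$, and an *equilibrium* is a strategy $\sigma\in BR(\sigma)$.

A *response function* is any map $\overline{BR}:\Sigma\to\Sigma$. It is *$\delta$-optimal* if $u(\overline{BR}(\sigma),\sigma)\ge\max_su(s,\sigma)-\delta$ for all $\sigma$. The *logit response* with precision $\beta$ plays $s$ with probability proportional to $\exp(\beta u(s,\sigma))$. It is $(\log m)/\beta$-optimal, and it has Lipschitz constant $K\le K_u\beta$, where $K_u$ is bounded on bounded sets of games. It is a special case of
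$$\overline{BR}(\sigma')=\arg\max_\sigma\,\big(u(\sigma,\sigma')+v(\sigma)\big),\tag{DP}$$
where $v$ is smooth on the interior of $\Sigma$, with negative definite Hessian and a gradient that diverges at the boundary.

## 2.2 Stochastic Fictitious Play

There are $M$ agents. In each period a set of disjoint pairs is drawn from a fixed distribution, independently of the past. Agents $i$ and $j$ are paired with probability $\nu_{ij}$, and $\nu_i=\sum_j\nu_{ij}>0$. Put $q_{ij}=\nu_{ij}/\nu_i$ and $\rho_i=\nu_i/\sum_j\nu_j$. For a profile $x\in\Sigma^M$, let
$$(Qx)_i=\sum_jq_{ij}x_j,\qquad \bar x=\sum_i\rho_ix_i .$$
The matrix $Q$ is self-adjoint with respect to the weights $\rho$, and it preserves the mean $\bar x$. Let $\lambda$ be its norm on vectors with mean zero.

Matching is *uniform* if either all agents are paired uniformly at random in each period, or a single pair is drawn uniformly. These are FT's synchronous and asynchronous clocks. In both cases $\lambda=1/(M-1)$, and
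$$(Qx)_i=\bar x+\frac{\bar x-x_i}{M-1}.\tag{1}$$

Agent $i$ starts with arbitrary weights $\kappa_{i,0}\in\mathbb R^S_+\setminus\{0\}$, and adds one to the weight of a strategy whenever a partner uses it. His belief $\theta_{i,n}\in\Sigma$ is the normalization of his weights $\kappa_{i,n}$ after period $n$. If he is matched in period $n+1$, he independently draws a strategy from $p_{i,n}=\overline{BR}_i(\theta_{i,n})$.

With a common response function, the mean dynamic of beliefs and its representative-agent counterpart are
$$\dot\theta_i=\sum_jq_{ij}\overline{BR}(\theta_j)-\theta_i,\tag{Hetero}$$
$$\dot\theta=\overline{BR}(\theta)-\theta.\tag{Unitary}$$
We will also use the best response dynamic
$$\dot\theta\in BR(\theta)-\theta.\tag{Exact}$$

## 2.3 Dynamical Systems

Let $X$ be a compact subset of a Euclidean space, and let $F$ be a correspondence on $X$ with compact graph and nonempty convex values. A *$\delta$-path* is a Lipschitz path in $X$ such that $(x(t),\dot x(t))$ is within $\delta$ of the graph of $F$ for almost every $t$. A *solution* is a $0$-path, and it is *complete* if it is defined for all real $t$.

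**Definition 1.** A nonempty compact set $L$ is *internally chain-transitive* if each of its points lies on a complete solution in $L$, and if, for all $\eta,T>0$, any two of its points can be joined by finitely many pieces of solutions in $L$, each of duration at least $T$, with jumps of size at most $\eta$.

The first result is a standard consequence of the convergence theorem for differential inclusions.

**Theorem A** (Aubin and Cellina, 1984). *If $\delta_k\to0$, every locally uniform limit of $\delta_k$-paths is a solution.*

The next lemma is a form of the upper semicontinuity studied by Benaïm, Hofbauer, and Sorin [2005, 2012]. We include the proof for completeness.

**Lemma 1.** *For every $\varepsilon>0$ there is $\delta>0$ such that the $\omega$-limit set of every $\delta$-path on $[0,\infty)$ is within Hausdorff distance $\varepsilon$ of an internally chain-transitive set.*

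*Proof.* Otherwise there are $\delta_k$-paths $x_k$, with $\delta_k\to0$, whose limit sets $L_k$ violate the conclusion. Pass to a subsequence along which $L_k$ has a Hausdorff limit $L$, and discard initial segments so that $x_k$ stays within $1/k$ of $L_k$. By the Arzelà–Ascoli theorem and Theorem A, any sequence of time shifts of the $x_k$ has a subsequence that converges to a solution in $L$. In particular, every point of $L$ lies on a complete solution in $L$.

It also follows that, given $\eta$ and $T$, for large $k$ every piece of $x_k$ of duration $2T$ is within $\eta/2$ of a solution in $L$. For $y,y'\in L$ and large $k$, the path $x_k$ passes within $\eta/2$ of $y$ and, more than $T$ later, within $\eta/2$ of $y'$. Cutting the intervening segment into pieces with durations in $[T,2T]$ gives the required chain. Thus $L$ is internally chain-transitive, a contradiction. $\square$

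The theorem we wish to extend is the following.

**Theorem B** (Fudenberg and Takahashi, 2008, Theorems 4 and 7). *Suppose that matching is uniform, and that all agents use the same strictly positive $C^2$ response function, with Lipschitz constant $K$. If $M>K+1$, then almost surely $\max_{i,j}|\theta_{i,n}-\theta_{j,n}|\to0$, and the $\omega$-limit set of $\{\bar\theta_n\}$ is internally chain-transitive for (Unitary).*

# 3 Stochastic Fictitious Play without a Bound on the Slope

The following definition separates the hypothesis of FT's conjecture from the approximation that it asserts.

**Definition 2.** A game is *logit-stable* if there is $\bar\beta$ such that, for all $\beta>\bar\beta$, (Unitary) with the logit response has a globally asymptotically stable rest point $\sigma_\beta$, and $\sigma_\beta$ converges as $\beta\to\infty$. Such a game *aggregates uniformly* if for every $\varepsilon>0$ there is $\bar M$ such that, under uniform matching, for all $M\ge\bar M$, all $\beta>\bar\beta$, and all initial weights,
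$$\limsup_{n\to\infty}\max_i|\theta_{i,n}-\sigma_\beta|\le\varepsilon\quad\text{almost surely.}$$

## 3.1 Beliefs and Past Play

It is convenient to describe an agent by his own past play. Given an integer $N\ge0$ and a profile $x^*\in\Sigma^M$, define for $e^t\ge\max(N,1)$
$$x(t)=e^{-t}\Big(Nx^*+\int_N^{e^t}p_{\lfloor\tau\rfloor}\,d\tau\Big),\qquad\text{so that}\qquad \dot x(t)=p_{\lfloor e^t\rfloor}-x(t).\tag{2}$$

**Lemma 2.**

1. *With $N=0$, $\theta_{\lfloor e^t\rfloor}-Qx(t)\to0$ almost surely.*
2. *Suppose that all response functions are strictly positive. For every $x^*$ and $\eta>0$ there is $N\ge1$ such that, with positive probability, $|\theta_{\lfloor e^t\rfloor}-Qx(t)|\le\eta$ for all $t\ge\log N$.*

*Proof.* The vectors $\xi_{i,k}=(\kappa_{i,k}-\kappa_{i,k-1})/\nu_i-(Qp_{k-1})_i$ are bounded martingale differences, and
$$\frac{\kappa_{i,n}}{\nu_in}-(Qx(\log n))_i=\frac1n\Big(\frac{\kappa_{i,N}}{\nu_i}-N(Qx^*)_i\Big)+\frac1n\sum_{k=N+1}^n\xi_{i,k}.$$
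Normalization is Lipschitz near $\Sigma$ and is the identity on $\Sigma$, and $x$ moves by $O(1/n)$ between $\log n$ and $\log(n+1)$. It therefore suffices to bound the right-hand side. Part 1 follows from the strong law for martingales.

For part 2, the law of large numbers provides a sequence of $N$ matchings, of positive probability, in which each agent $i$ plays $\nu_iN+o(N)$ times. Every choice has positive probability and is observed by exactly one agent, so the agents' observations can be prescribed separately. Hence, with positive probability, $\kappa_{i,N}/\nu_i=N(Qx^*)_i+o(N)$ for all $i$. For any $\eta'>0$, the Azuma–Hoeffding inequality bounds the conditional probability that the last term ever exceeds $\eta'$ by the tail of a geometric series. This bound is less than one for large $N$. $\square$

With a common continuous response function, Lemma 2 says that $x(t)$ approximately solves
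$$\dot x_i=\overline{BR}((Qx)_i)-x_i.\tag{Play}$$
If $x$ solves (Play), then $Qx$ solves (Hetero).

## 3.2 Arbitrary Games

**Theorem 1.** *For every game and every $\varepsilon>0$ there is $\delta>0$ with the following property. If $\lambda\le\delta$ and each agent's response function is $\delta$-optimal, then almost surely:*

1. *$\limsup_n\sum_i\rho_i\|\theta_{i,n}-\bar\theta_n\|^2\le\lambda^2$, and under uniform matching $\limsup_n\max_i|\theta_{i,n}-\bar\theta_n|\le1/(M-1)$;*
2. *the $\omega$-limit set of $\{\bar\theta_n\}$ is within Hausdorff distance $\varepsilon$ of an internally chain-transitive set of (Exact).*

*Proof.* Take $N=0$ in (2). For every $x\in\Sigma^M$,
$$\sum_i\rho_i\|(Qx)_i-\bar x\|^2\le\lambda^2\sum_i\rho_i\|x_i-\bar x\|^2\le\lambda^2.$$
Together with (1) and Lemma 2, this gives part 1. Lemma 2 also gives $\bar\theta_n-\bar x(t)\to0$, where $n=\lfloor e^t\rfloor$.

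The regret $g(p,\sigma)=\max_su(s,\sigma)-u(p,\sigma)$ is affine in $p$ and Lipschitz in $\sigma$, with a constant $L_u$ that depends only on the game. Thus
$$g(\bar p_n,\bar x(t))=\sum_i\rho_i\,g(p_{i,n},\bar x(t))\le\delta+L_u\sum_i\rho_i\|\theta_{i,n}-\bar x(t)\|\le(1+L_u)\delta+o(1).$$
The function $g$ is continuous on $\Sigma^2$ and vanishes exactly when $p\in BR(\sigma)$. So for any $\delta'>0$, if $\delta$ is small enough, $\bar x$ is eventually a $\delta'$-path of (Exact). Lemma 1 completes the proof. $\square$

*Remark 1.* Under uniform matching the condition is $M\ge1+1/\delta$, however steep the responses are. On networks FT require $K\Delta<1$, where $\Delta$ is the largest total variation distance between two rows of $Q$. As soon as two agents have no common neighbor, $\Delta=1$. By contrast, $\lambda$ is small on expander graphs of large fixed degree.

**Corollary 1.** *A logit-stable game aggregates uniformly if (Exact) has only one complete solution.*

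*Proof.* The limit $\sigma^*$ of $\sigma_\beta$ is an equilibrium, so the unique complete solution is constant at $\sigma^*$. Hence $\{\sigma^*\}$ is the only internally chain-transitive set. Take $\delta$ from Theorem 1 with $\varepsilon/3$ in place of $\varepsilon$. Choose $\beta_0$ so that $(\log m)/\beta\le\delta$ and $|\sigma_\beta-\sigma^*|\le\varepsilon/3$ for all $\beta\ge\beta_0$. These precisions are covered once $1/(M-1)\le\min(\delta,\varepsilon/3)$. For $\bar\beta<\beta<\beta_0$, Theorem B gives convergence to $\sigma_\beta$ once $M>K_u\beta_0+1$. $\square$

## 3.3 Games with at Most Three Strategies

An equilibrium is *regular* if its support is its set of pure best responses, and the linear system that equates payoffs on the support and makes probabilities sum to one is nonsingular. A game is *nondegenerate* if all its equilibria are regular and $u(r,s)\ne u(s,s)$ whenever $r\ne s$. Degenerate games lie in the zero set of a nonzero polynomial in the payoffs.

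**Lemma 3.** *If a nondegenerate game with $m\le3$ is logit-stable, then (Exact) has only one complete solution.*

*Proof.* See Appendix. $\square$

Combining this lemma with Corollary 1 gives the following.

**Theorem 2.** *Every nondegenerate logit-stable game with at most three strategies aggregates uniformly.*

## 3.4 Negative Definite Games

For the next class of games, which includes those with an interior evolutionarily stable strategy, the population size can be made explicit.

**Theorem 3.** *Suppose that $|u(s,r)|\le1$ for all $s,r\in S$, and that for some $\alpha>0$ we have $u(z,z)\le-\alpha\|z\|^2$ whenever $\sum_sz(s)=0$. Let matching be uniform, let all agents use the same response function of the form (DP), and let $\sigma^v$ be its fixed point. Then, whatever $v$ is,*
$$\limsup_{n\to\infty}\|\bar\theta_n-\sigma^v\|^2\le\frac{8}{\alpha(M-1)}\quad\text{almost surely.}$$

*Proof.* By Lemma 2 and Theorem A, every limit point of $x(t)$ lies on a complete solution of (Play), so it suffices to prove the bound for $\bar x$ along such a solution. There each $x_i$ is an average of values of $\overline{BR}$, and so stays in a compact subset of the interior of $\Sigma$. Write $\theta=Qx$ and $p_i=\overline{BR}(\theta_i)$, and define the bounded functions
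$$V_i=u(p_i,\theta_i)+v(p_i)-u(x_i,\theta_i)-v(x_i).$$
The envelope theorem and the concavity of $v$ give
$$\dot V_i=u(\dot x_i,\dot\theta_i)-u(p_i-x_i,\theta_i)-Dv(x_i)(p_i-x_i)\le u(\dot x_i,\dot\theta_i)-V_i.$$
Moreover,
$$\sum_iu(\dot x_i,\dot\theta_i)=\frac1{M-1}\Big[u\Big(\sum_i\dot x_i,\sum_i\dot x_i\Big)-\sum_iu(\dot x_i,\dot x_i)\Big]\le\frac{4M}{M-1}.$$
Integrating from $-\infty$ yields $M^{-1}\sum_iV_i\le4/(M-1)$.

Since $p_i$ maximizes the perturbed payoff against $\theta_i$, and $\sigma^v$ maximizes it against itself, $V_i\ge u(\sigma^v-x_i,\theta_i-\sigma^v)$. Averaging and using (1), we obtain $M^{-1}\sum_iV_i\ge\alpha\|\bar x-\sigma^v\|^2-4/(M-1)$. The two bounds give the result. $\square$

# 4 A Cycle That the Unitary Model Misses

In this section and the next, matching is uniform and agents use the logit response. Consider the game $A$ whose row player has payoffs
$$\begin{array}{c|rrrr}
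 &a&b&c&d\\\hline
a&0&0&0&0\\
b&1&-3&-4&-4\\
c&-2&8&1&-2\\
d&-1&-1&2&-1
\end{array}$$
It has the equilibrium $\sigma^*=(29,7,2,0)/38$, in which $d$ is not used.

**Lemma 4.** *There is $\bar\beta$ such that every game sufficiently close to $A$ is logit-stable with this $\bar\beta$, and $\sigma_\beta(d)\le e^{-\beta/5}$ for all $\beta>\bar\beta$.*

*Proof.* See Appendix. $\square$

The exact dynamic also has a cycle. Measure time by the number of observations, and record the cumulative payoffs of $b$, $c$, and $d$; that of $a$ is zero. Starting from $(-4,1,0)$, the following sequence consists of best responses.

| Average play | Duration | Cumulative payoffs at the end |
|---|---|---|
| $c$ | $1$ | $(-8,2,2)$ |
| $d$ | $2$ | $(-16,-2,0)$ |
| $a$ | $16$ | $(0,-34,-16)$ |
| $(3a+b)/4$ | $68$ | $(0,0,-84)$ |
| $c$ | $42$ | $42\cdot(-4,1,0)$ |

After the fourth phase $a$, $b$, and $c$ are tied, and the continuation depends on how the tie is resolved. A representative logit agent reduces $b$ as he introduces $c$. Since $c$ owes its advantage to the presence of $b$, its growth stops and play settles at $\sigma^*$.

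With local information, the fourth phase divides the population. A quarter of the agents play $b$ and strictly prefer it. The others have seen more $b$, so they are the first to find $c$ attractive, and they all adopt it before the minority reacts. Once three quarters of the population play $c$, it beats $a$ and $b$ whatever the minority does, and the cycle continues.

To make this precise, given a constant $H$, say that $(M,\beta)$ is *admissible* if $M\ge H$, $\beta\ge HM$, and at least one of the following holds:
$$\beta\le M\log M\qquad\text{or}\qquad\mu\ge1/2.$$
To define $\mu$, subtract row $a$ from every row, which does not affect behavior, and set
$$\alpha=u(b,a),\qquad q=u(b,a)-u(b,b),\qquad k=\lceil(M-1)\alpha/q\rceil,\qquad\mu=(M-1)\alpha-q(k-1).\tag{3}$$
Thus $0<\mu\le q$. If $k$ agents play $b$ and the rest play $a$, then $\mu$ is the advantage of $b$ over $a$ for one of the $k$ agents, summed over his opponents.

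**Lemma 5.** *There is $H$ such that, for every game sufficiently close to $A$ and every admissible $(M,\beta)$, some nonempty open set $\mathcal V\subset\Sigma^M$ has the following property. Every solution of (Play) that starts in the closure of $\mathcal V$ is in $\mathcal V$ at some time in $[3,4]$, and satisfies $\min_ix_i(d)>0.27$ at some earlier time.*

*Proof.* See Appendix. $\square$

**Theorem 4.** *There are an open neighborhood of $A$ and a constant $H$ such that, for every game in the neighborhood and all initial weights, the following hold.*

1. *The game is logit-stable with $\bar\beta=H$, and $\sigma_\beta(d)\le e^{-\beta/5}$ for $\beta>H$.*
2. *If $H<\beta\le M/H$, all beliefs converge to $\sigma_\beta$ almost surely.*
3. *If $M\ge H$ and $HM\le\beta\le M\log M$, then with positive probability*
$$\min_i\theta_{i,n}(d)>1/4\quad\text{for infinitely many }n.$$
*Likewise, (Hetero) has a solution with $\min_i\theta_i(t)(d)>1/4$ at arbitrarily large times.*
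4. *Part 3 holds for all $\beta\ge HM$ for at least one of any two consecutive values of $M\ge H$. In the game $A$ itself, it does so for every $M\ge H$.*

*Proof.* Part 1 is Lemma 4. For large $H$, part 2 follows from Theorem B, because $K\le K_uM/H<M-1$.

Now let $(M,\beta)$ be admissible. Iterating Lemma 5 gives a solution of (Play) with $\min_ix_i(d)>0.27$ at arbitrarily large times, and $Qx$ is the required solution of (Hetero). The conclusions of Lemma 5 are open conditions and the closure of $\mathcal V$ is compact. By Theorem A, they therefore hold for all $\delta$-paths of (Play), for some $\delta>0$.

Apply part 2 of Lemma 2 with $x^*\in\mathcal V$ and $\eta<\min(\delta/K,0.01)$. With positive probability, the path (2) is a $\delta$-path starting in $\mathcal V$, and beliefs stay within $\eta$ of $Qx$. On this event the path returns to $\mathcal V$ forever, and $\min_i\theta_{i,n}(d)>1/4$ between successive returns. This proves part 3.

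For part 4, note that $\mu$ is a positive integer in the game $A$. In a nearby game, if $\mu<1/2$ for some $M$, then adding one agent raises $\mu$ by $\alpha$, which is close to one. $\square$

*Remark 2.* The interval in part 3 is nonempty for all large $M$, so none of these games aggregates uniformly. Under (Hetero), convergence of average play implies convergence of the average belief to the same point. Part 3 therefore also contradicts FT's conjecture as they state it, at every sufficiently large population size.

# 5 Examples: Ties and Exact Convergence

Two examples show that Theorem 2 cannot be strengthened in the obvious ways. Call a pure profile $\mathbf s$ *strict* if each $s_i$ is the unique best response to $(Q\mathbf s)_i$. For small $\eta$ and then large $\beta$, the logit response to any belief within $2\eta$ of $(Q\mathbf s)_i$ is within $\eta$ of $s_i$. The box $|x-\mathbf s|\le\eta$ is then forward invariant under (Play). By Lemma 2 and induction on the period, the path (2) with $x^*=\mathbf s$ stays in this box with positive probability.

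**Genericity.** Let $S=\{a,b,c\}$, with $u(a,\sigma)=2\sigma(b)$, $u(b,\sigma)=2\sigma(a)$, and $u(c,\sigma)=1$. Under (Unitary), $|\theta(a)-\theta(b)|$ decays at rate at least one. Where it vanishes, $z=\theta(c)$ satisfies
$$\dot z=\frac1{1+2e^{-\beta z}}-z.$$
The right-hand side is positive for $z\le1/3$ and, for large $\beta$, strictly decreasing for $z\ge1/3$. The only complete solution in $\Sigma$ is therefore a rest point, which tends to $c$ as $\beta\to\infty$. So the game is logit-stable. But for every even $M$, the profile in which half the agents play $a$ and half play $b$ is strict. The game does not aggregate uniformly.

**Exact Convergence.** Let $S=\{-1,0,1\}$ and $u(s,r)=-sr-\frac13\mathbf 1\{s=r\}$. This game and its neighbors are negative definite with an interior equilibrium $\sigma^*$, so they are logit-stable (Hofbauer and Sandholm [2002]). A pure profile with strategy counts $M\sigma^*+z$ is strict if
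$$u(r,z)-u(s,z)<u(r,s)-u(s,s)\qquad\text{for all }r\ne s.$$
These inequalities hold at $z=0$ and at $z=(1,-2,1)$, and they persist for nearby games and nearby $z$. By Dirichlet's approximation theorem, $M\sigma^*$ is as close as we like to an integer vector for infinitely many $M$. For these $M$ there are two strict profiles with different averages. Hence, for large $\beta$, no single value of average play is globally attracting.

# 6 Concluding Remarks

## 6.1 Related Literature

FT is the closest work, and we know of no earlier resolution of their conjecture. Hu, Soh, and Piliouras [2023] prove that beliefs merge in network games played by continuum populations, and Perepelitsa [2019] studies a continuum model of fictitious play. In such models an agent's own play has no effect on what he observes, so the mechanism studied here is absent. Wang [2026] finds a sharp contraction threshold for logit systems. Like FT's condition, it is an upper bound on the precision.

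Several of our tools are borrowed. Theorem 1 applies the perturbation method of Benaïm, Hofbauer, and Sorin [2005, 2012] to the average of past play. Part 2 of Lemma 2 is an attainability argument of the kind in Benaïm [1999, Section 7]. The function in the proof of Theorem 3 is the Lyapunov function of Hofbauer [2000] and Hofbauer and Sandholm [2002], summed over agents as in Hu, Soh, and Piliouras. The rock–scissors–paper case of Lemma 3 repeats a calculation of Gaunersdorfer and Hofbauer [1995].

Cycles with geometrically growing runs go back to Shapley [1964]. The restriction of $A$ to $\{a,b,c\}$ resembles Zeeman's [1980] example, in which a strict equilibrium coexists with an interior attractor of the replicator dynamic. Lemma 4 uses the link between logit learning and the replicator dynamic developed by Hopkins [2002] and Hofbauer, Sorin, and Viossat [2009]. Golman and Page [2010] show that different learning rules can select different equilibria. In Theorem 4 the rule is held fixed, and the difference comes only from who observes which matches.

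## 6.2 Conclusion

In a large population of nearly optimizing agents, the exact best response dynamic constrains long-run beliefs, but the unitary logit dynamic need not select correctly among its solutions. We have not optimized the constant in Theorem 4, and we do not estimate the probability of the cycle, which may be small for some priors. We also do not characterize the games with four or more strategies that aggregate uniformly; Corollary 1 and Theorem 3 give sufficient conditions.

# Appendix

### Proof of Lemma 3

We first show that the equilibrium is unique. Let $\sigma^*$ be an equilibrium with support $I$, and fix $r\in I$. Logit rest points are the solutions of
$$u(s-r,\sigma)=\beta^{-1}\log\frac{\sigma(s)}{\sigma(r)}\quad(s\in I\setminus\{r\}),\qquad\sigma(s)=\sigma(r)e^{\beta u(s-r,\sigma)}\quad(s\notin I).$$
By regularity, the left-hand sides define an invertible affine map on the affine hull of $\Sigma$, and the right-hand sides tend to zero in $C^1$ near $\sigma^*$. So $\sigma^*$ is a limit of logit rest points. By logit-stability, $\sigma^*=\lim\sigma_\beta$ is the only equilibrium.

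Let $\pi(\sigma)$ be the vector $(u(s,\sigma))_s$ modulo constants, with the quotient norm. If $\pi(\sigma)=0$, then $\sigma$ is an equilibrium, so $\sigma=\sigma^*$. The rest of $\Sigma$ is divided into *cells* $R_I$, on which the set of pure best responses is the proper subset $I$ of $S$.

For a solution $\theta$ of (Exact), put $p=\dot\theta+\theta$ and $\Pi(t)=e^t\pi(\theta(t))$. Then $\dot\Pi=e^t\pi(p)$. If $\theta$ is complete and $J$ is a maximal open interval on which $\Pi\neq0$, then $\Pi$ tends to zero at the left end of $J$, whether that end is finite or not.

When $m=3$, arrange the six cells in a hexagon, with $R_{\{s\}}$ adjacent to $R_{\{s,r\}}$. In $R_{\{s\}}$, the lead $e^tu(s-r,\theta)$ is strictly monotone, with derivative $e^tu(s-r,s)$. Passage between these two cells is therefore possible in only one direction, which orients the hexagon. In particular, a stay in $R_{\{s\}}$ cannot both begin and end in $R_{\{s,r\}}$, so changes of cell are locally finite in $J$.

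*Case 1: $m=2$, or the hexagon is not a directed cycle.* Let $\theta$ be complete and not identically $\sigma^*$, so that an interval $J$ as above exists. It splits into finitely many subintervals, each spent in a different cell. Let $R_I$ be the first cell. Integrating $\dot\Pi$ from the left end of $J$ shows that, in the first subinterval, $\Pi(t)$ is a positive multiple of $\pi(\sigma)$ for some $\sigma$ supported on $I$. Then $\sigma\in R_I$, so $\sigma$ is an equilibrium. Hence $\sigma^*\in R_I$. It follows that $\pi$ does not vanish on $\Sigma$, and $J=\mathbb R$.

In the last cell $R_{I'}$, the weight of $\theta(t)$ outside $I'$ tends to zero. Every limit point is therefore an equilibrium whose support is contained in $I'$ and whose best responses include $I'$. Regularity gives $I'=I$, so the solution never changes cell. Thus $\theta(t)=\int_{-\infty}^te^{t'-t}p(t')\,dt'$ is supported on $I$ and lies in $R_I$. It equals $\sigma^*$ for every $t$, a contradiction.

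*Case 2: the hexagon is a directed cycle.* Label the strategies modulo 3 so that
$$w_s=u(s+1,s)-u(s,s)>0,\qquad l_s=u(s,s)-u(s-1,s)>0,$$
where $s\pm1$ now denotes the neighboring label. No equilibrium lies on the boundary, so $\pi(\sigma^*)=0$. While $\Pi\ne0$, a solution visits the cells $R_{\{s\}}$ in cyclic order and spends no time between them.

Suppose it enters $R_{\{s\}}$ when strategy $s+1$ trails by $g$ in $\Pi$. It stays for $g/w_s$ units of the time $e^t$, and leaves when strategy $s+2$ trails by $gl_s/w_s$. Throughout the stay, $|\Pi|$ is between two fixed positive multiples of $g$. Each full turn multiplies $\Pi$ by $\Gamma=\prod_sl_s/w_s$.

If $\Gamma\le1$, then $|\Pi(t')|/|\Pi(t)|$ is bounded over $t<t'$ in $J$. For a complete solution this contradicts the vanishing of $\Pi$ at the left end of $J$. So every complete solution is identically $\sigma^*$.

If $\Gamma>1$, the stays grow geometrically, so $|\Pi(t)|$ is at least a fixed multiple of $e^t-1$ whenever $\Pi(0)\ne0$. Thus there is $\eta>0$ such that $\pi(\theta(0))\neq0$ implies $|\pi(\theta(1))|\ge2\eta$. By Theorem A, for large $\beta$ the time-one map of (Unitary) sends the nonempty compact set $\{|\pi|\ge\eta\}$ into itself. Since $\pi(\sigma_\beta)\to0$, this contradicts logit-stability. $\square$

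### Proof of Lemma 4

Normalize row $a$ to zero. Along a solution of (Unitary), write $p=\overline{BR}(\theta)$, $p_s=p(s)$, and $u_s=u(s,p)$. Then
$$\frac d{dt}\log\frac{p_s}{p_r}=\beta(u_s-u_r)-\log\frac{p_s}{p_r},\tag{4}$$
or equivalently
$$\beta^{-1}\dot p_s=p_s\Big(u_s-\sum_rp_ru_r\Big)-\beta^{-1}p_s\Big(\log p_s-\sum_rp_r\log p_r\Big).$$
In the time scale $\beta t$, the path $p$ is therefore a $\delta$-path of the replicator dynamic of $A$, where $\delta\to0$ as the game tends to $A$ and $\beta\to\infty$. The formulas below are computed for $A$, and each step holds uniformly for nearby games and large $\beta$.

*Step 1: a trapping region.* Let $\ell=p_a-2p_b-3p_c-3p_d$ and $\Omega=\{p\in\Sigma:\ell\ge0\}$. Where $\ell=0$, its derivative under the replicator dynamic is
$$-2p_bu_b-3p_cu_c-3p_du_d=2p_b^2-10p_bp_c+15p_c^2+p_d(11p_b+27p_c+12p_d)>0.$$
By compactness, $p$ cannot leave $\Omega$ when $\delta$ is small.

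To see that $p$ enters $\Omega$, use the identities
$$u_b=\ell-(1-p_a),\qquad u_c-u_d=-1+10p_b,\qquad u_d=-1+3p_c.$$
Outside $\Omega$ we have $p_a\le3/4$, and so $u_b\le-1/4$. If $p$ stayed outside forever, (4) would eventually make $p_b$ exponentially small in $\beta$. The second identity would then do the same for $p_c$, and the third for $p_d$. But then $p\in\Omega$.

In $\Omega$ we have $p_a\ge2/3$ and $p_c\le1/4$, so $u_d\le-1/4$. By (4), the variable $g=\beta^{-1}\log(p_d/p_a)$ eventually stays below $-1/5$.

*Step 2: the replicator dynamic in $\Omega$.* Since $u_d\le-1/4$, complete replicator solutions in $\Omega$ have $p_d=0$. In the coordinates $y=p_b/p_a$ and $z=p_c/p_a$, after a change of time, they solve
$$\dot y=y(1-3y-4z),\qquad\dot z=z(-2+8y+z)$$
in the triangle $y,z\ge0$, $2y+3z\le1$. The rest points there are the saddles $(0,0)$ and $(1/3,0)$, and the point $(7/29,2/29)$, which corresponds to $\sigma^*$. At the last point the Jacobian has trace $-19/29$ and positive determinant, so it is a sink.

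After multiplication by $\psi=y^{-18/29}z^{-14/29}$, the vector field has divergence $-\frac{19}{29}\psi$. By Dulac's criterion there are no closed orbits. The stable manifold of $(0,0)$ lies on the $z$-axis, and that of $(1/3,0)$ lies on the $y$-axis. So the only nonconstant complete solution in the triangle that ends at a saddle runs from $(0,0)$ to $(1/3,0)$, and there is no cycle of connections.

By the Poincaré–Bendixson theorem, the three rest points form a Morse decomposition of the set of complete orbits. They are consequently the only internally chain-transitive sets in $\Omega$.

By Lemma 1, $p$ eventually stays in a prescribed small neighborhood of one of these points. Near $a$ we have $u_b\ge1/2$, and (4) would force $p_b>p_a$. Near $(3a+b)/4$ we have $u_c\ge1/4$, and (4) would force $p_c>p_a$. Hence $p$ eventually stays near $\sigma^*$.

*Step 3: contraction.* Let $w=(\log y,\log z)$. By (4),
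$$\dot w=\beta(u_b,u_c)-w,\qquad\dot g=u_d-g,$$
where the payoffs are smooth functions of $w$ and $e^{\beta g}$. At $\sigma^*$, the derivative of $(u_b,u_c)$ with respect to $w$ is
$$J=p_a\begin{pmatrix}-3y&-4z\\8y&z\end{pmatrix},$$
which has negative trace and positive determinant. So there is a positive definite matrix $P$ with $PJ+J^\top P\le-I$ for all $w$ in a small ball, all $g\le-1/5$, all nearby games, and all large $\beta$.

On this convex region, the derivatives of $\beta u_b$, $\beta u_c$, and $u_d$ with respect to $g$ are $O(\beta^2e^{-\beta/5})$. A variation $(\hat w,\hat g)$ therefore satisfies
$$\frac d{dt}\big(\hat w^\top P\hat w+\hat g^2\big)\le-\beta\|\hat w\|^2+O(1)\|\hat w\|\,|\hat g|-\hat g^2,$$
and the right-hand side is negative definite for large $\beta$. Any two solutions that remain in the region approach each other exponentially.

By Steps 1 and 2, every solution eventually remains in the interior of the region. This includes a rest point $\sigma_\beta$, which exists by Brouwer's theorem. Thus $\sigma_\beta$ is stable and globally attracting for $p$, and hence for $\theta$, because $\dot\theta=p-\theta$. The bound on $g$ gives $\sigma_\beta(d)\le e^{-\beta/5}$.

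Finally, every limit point of $\sigma_\beta$ is an equilibrium near $\sigma^*$ with support $\{a,b,c\}$. The indifference equations on this support are nonsingular, so the limit point is unique. $\square$

### Proof of Lemma 5

Fix a small $\varepsilon>0$. All constants implicit in $O(\cdot)$ are absolute. Normalize row $a$ to zero, and assume that the payoffs are within $\varepsilon^3$ of those of $A$, that $M\ge\varepsilon^{-3}$, and that $\beta\ge140\varepsilon^{-2}M$. Let $G$ be a set of $k$ agents, with $k$ as in (3), so that $k/M=1/4+O(\varepsilon^3)$.

For a solution of (Play), put $\tau=\tau_0e^t$ and $X_i=\tau x_i$. From now on, dots denote derivatives in $\tau$. Then $\dot X_i=p_i$, the mixed strategy of agent $i$. Define his *scores* and the *average scores* by
$$(B_i,C_i,D_i)=\Big(u\Big(s,\sum_{j\ne i}X_j\Big)\Big)_{s=b,c,d},\qquad(B,C,D)=\big(u(s,\bar X)\big)_{s=b,c,d}.$$
The score of $a$ is zero, and $p_i$ is proportional to $(1,e^{\gamma B_i},e^{\gamma C_i},e^{\gamma D_i})$, where $\gamma=\beta/((M-1)\tau)$.

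We only use times $3\le\tau\le140$, so $\gamma\ge\varepsilon^{-2}$. A strategy that trails another by $\varepsilon$ in an agent's scores thus has probability $O(\varepsilon^3)$. We say that an agent *plays* $s$ if he gives it probability $1-O(\varepsilon^3)$. Note also that
$$(B_i,C_i,D_i)=M(B,C,D)+O(1).\tag{5}$$

Let $\mathcal V$ be the set of $x\in\Sigma^M$ such that, for some $\tau_0\in(3,4)$, the profile $X=\tau_0x$ satisfies:

- (i) $|(B,C,D)-(-4,1,0)|<\varepsilon$;
- (ii) $|X_i(s)-X_j(s)|<\varepsilon^2$ for $s\in\{c,d\}$ and all $i,j$;
- (iii) $X_j(b)<\varepsilon$ for $j\notin G$, while $X_i(b)>1$ and $|X_i(b)-X_{i'}(b)|<\varepsilon$ for $i,i'\in G$.

This set is open. It is nonempty, as shown by $X_i=(16,68,43,2)/41$ for $i\in G$ and $X_j=(84,0,43,2)/41$ for $j\notin G$. A point in its closure satisfies the corresponding weak inequalities for some $\tau_0\in[3,4]$. We follow the solution from such a point.

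*Step 1: the pure phases.* By (5), when one strategy leads in average score by a sufficiently large multiple of $1/M$, everyone plays it. The gap $D-C$ grows at rate $1+O(\varepsilon^3)$ under any mixture of $c$ and $d$, and $D$ falls at rate $1+O(\varepsilon^3)$ under any mixture of $d$ and $a$. The transitions from $c$ to $d$ and from $d$ to $a$ therefore take time $O(1/M)=O(\varepsilon^3)$.

It follows that the solution traces the first three rows of the table in Section 4, with errors $O(\varepsilon)$, until the first time $\tau_1$ at which $\max_iB_i=-\varepsilon$. At the end of the $d$ phase, $x_i(d)\ge2/7-O(\varepsilon)>0.27$ for all $i$. Moreover,
$$\tau_1=\tau_0+19+O(\varepsilon),\qquad(B,C,D)(\tau_1)=(0,-34,-16)+O(\varepsilon).$$
Up to this time, each $X_i(b)$ and each difference $X_i-X_j$ has changed by $O(\varepsilon^3)$.

*Step 2: the population divides.* Let $\tau_2$ be the first time after $\tau_1$ at which $\max_iC_i=-\varepsilon$, or $\tau_1+69$ if that is earlier. On $[\tau_1,\tau_2]$, strategy $c$ has probability $O(\varepsilon^3)$. Hence $D$ decreases, and $d$ has probability at most $e^{-M}$. With $h_{ij}=X_i(b)-X_j(b)$, condition (ii) gives $X_i-X_j=h_{ij}(b-a)+O(\varepsilon^2)$, and so
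$$B_i-B_j=4h_{ij}+O(\varepsilon^2),\qquad C_i-C_j=-10h_{ij}+O(\varepsilon^2).\tag{6}$$

We work on the longest initial part of $[\tau_1,\tau_2]$ on which
$$X_j(b)\le2\varepsilon\quad(j\notin G),\qquad|h_{ii'}|\le20\varepsilon\quad(i,i'\in G),\tag{7}$$
and show that these inequalities remain strict. By (6) and (7), the scores of $b$ differ by at most $1/2$ within each group, and those in $G$ exceed those outside $G$ by at least $3$. Put
$$B_{\rm in}=\min_{i\in G}B_i,\qquad B_{\rm out}=\max_{j\notin G}B_j.$$
At $\tau_1$, (iii) and (6) give $B_{\rm in}\ge-6\varepsilon$ and $B_{\rm out}\le-3$. We will use the bounds
$$\alpha-q\,p(b)-6\big(p(c)+p(d)\big)\le u(b,p)\le\alpha-q\big(1-p(a)\big),$$
which hold for every $p\in\Sigma$.

Suppose that $B_{\rm out}=-1$. For $j\notin G$,
$$\dot B_j\le\mu-q+q\sum_{i\in G}p_i(a)-q\sum_{l\notin G,\ l\ne j}\big(1-p_l(a)\big)<0,$$
because $\mu\le q$, $p_i(a)\le e^{-2\gamma}$, and $1-p_l(a)\ge\frac12e^{-3\gamma/2}$. Thus $B_{\rm out}\le-1$ throughout, and the agents outside $G$ play $a$.

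Suppose next that $B_{\rm in}\le1$, and put $r=\max_l(p_l(c)+p_l(d))$. Then $1-p_l(b)\ge\frac12e^{-3\gamma/2}$ for $l\in G$, and $p_j(b)\le e^{-2\gamma}$ for $j\notin G$. Hence, for $i\in G$,
$$\begin{aligned}\dot B_i&\ge\mu+q\sum_{l\in G,\ l\ne i}\big(1-p_l(b)\big)-q\sum_{j\notin G}p_j(b)-6Mr\\&\ge\mu+\tfrac13Me^{-3\gamma/2}-6Mr\ \ge\ \tfrac12-6Mr.\end{aligned}\tag{8}$$
The last inequality uses admissibility: either $\mu\ge1/2$, or $\gamma\le\frac12\log M$ and $Me^{-3\gamma/2}\ge M^{1/4}$.

Until $\tau_1+3$ we have $C\le-9$, so $r\le2e^{-M}$. By (8), $B_{\rm in}\ge\varepsilon$ on $[\tau_1+15\varepsilon,\tau_1+3]$, and $B_{\rm in}(\tau_1+3)\ge1$.

After that, as long as $B_{\rm in}\ge1/2$, the agents in $G$ play $b$. Average play is then $(3a+b)/4+O(\varepsilon^3)$, and every $C_l$ rises at rate at least $M/3$. Since $p_l(c)\le\exp(C_l/\varepsilon^2)$, over this stretch
$$\int Mr\,d\tau\le3\int_{-\infty}^{-\varepsilon}e^{\zeta/\varepsilon^2}d\zeta+69Me^{-M}=O(\varepsilon^3).$$
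By (8), $B_{\rm in}$ stays above $1-O(\varepsilon^3)$, so it never falls to $1/2$.

The agents in $G$ therefore play $b$ except during the first $15\varepsilon$ units of time. This gives $|h_{ii'}|\le16\varepsilon+O(\varepsilon^3)$ within $G$, while $X_j(b)\le\varepsilon+O(\varepsilon^3)$ outside $G$. So (7) remains strict, and the conclusions above hold on all of $[\tau_1,\tau_2]$. In particular, $\tau_2=\tau_1+68+O(\varepsilon)$, so the cap on $\tau_2$ does not bind, and $D(\tau_2)=-84+O(\varepsilon)$. Since $B_{\rm out}<0<B_{\rm in}$ and $\max_iC_i=-\varepsilon$, (5) shows that $B(\tau_2)$ and $C(\tau_2)$ are $O(1/M)$.

*Step 3: the majority adopts $c$.* At $\tau_2$ we have $h_{ij}\ge60$ for $i\in G$ and $j\notin G$. By (6) and (7), $C_i\le-500$ in $G$, and $C_j\ge-O(\varepsilon)$ outside $G$.

Scores move at speed at most $9M$. During the next $1/(20M)$ units of time, therefore, $B_{\rm in}\ge1/2$ and $B_{\rm out}\le-1/2$. The agents in $G$ still play $b$, and the others mix between $a$ and $c$, up to $O(\varepsilon^3)$. Since $u(c,c)>u(c,a)$, every $C_l$ continues to rise at rate at least $M/3$. At the end of this interval, $C_j\ge1/60-O(\varepsilon)>\varepsilon$ for every $j\notin G$, so all of these agents play $c$.

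While they do so, whatever the agents in $G$ choose,
$$\dot C_l\ge M\big(\tfrac34-\tfrac24-O(\varepsilon^3)\big)\ge M/5,\qquad\dot B_l\le M\big(-3+\tfrac14+O(\varepsilon^3)\big)<0$$
for every $l$. Thus the agents outside $G$ keep playing $c$ as long as $d$ trails, and within time $O(1/M)$ the agents in $G$ join them.

*Step 4: the return.* Everyone now plays $c$ until $D=0$, which occurs at $\tau_3=\tau_2+\Lambda$ with $\Lambda=42+O(\varepsilon)$. At that time
$$(B,C,D)=\Lambda(-4,1,0)+O(\varepsilon^3),\qquad\tau_3=\tau_0+129+O(\varepsilon).$$
So $\tau_3/\Lambda\in(3,4)$, and the rescaled profile $X(\tau_3)/\Lambda$ satisfies (i).

Before rescaling, the differences in (ii) are at most $\varepsilon^2+O(\varepsilon^3)$, the bounds (7) still hold, and $X_i(b)\ge68$ for $i\in G$. Dividing by $\Lambda$ gives (ii) and (iii). The solution is therefore in $\mathcal V$ at time $t=\log(\tau_3/\tau_0)\in[3,4]$. $\square$

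# References

[1] Aubin, J.-P. and A. Cellina [1984] *Differential Inclusions*. Berlin: Springer-Verlag.

[2] Benaïm, M. [1999] "Dynamics of Stochastic Approximation Algorithms," *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709: 1–68.

[3] Benaïm, M. and M. Hirsch [1999] "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games," *Games and Economic Behavior*, 29: 36–72.

[4] Benaïm, M., J. Hofbauer, and S. Sorin [2005] "Stochastic Approximations and Differential Inclusions," *SIAM Journal on Control and Optimization*, 44: 328–348.

[5] Benaïm, M., J. Hofbauer, and S. Sorin [2012] "Perturbations of Set-Valued Dynamical Systems, with Applications to Game Theory," *Dynamic Games and Applications*, 2: 195–205.

[6] Fudenberg, D. and D. Kreps [1993] "Learning Mixed Equilibria," *Games and Economic Behavior*, 5: 320–367.

[7] Fudenberg, D. and S. Takahashi [2008] "Heterogeneous Beliefs and Local Information in Stochastic Fictitious Play," version of January 26, 2008, to which our theorem and footnote numbers refer. Published in *Games and Economic Behavior*, 71 (2011): 100–120.

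[8] Gaunersdorfer, A. and J. Hofbauer [1995] "Fictitious Play, Shapley Polygons, and the Replicator Equation," *Games and Economic Behavior*, 11: 279–303.

[9] Golman, R. and S. Page [2010] "Basins of Attraction and Equilibrium Selection under Different Learning Rules," *Journal of Evolutionary Economics*, 20: 49–72.

[10] Hofbauer, J. [2000] "From Nash and Brown to Maynard Smith: Equilibria, Dynamics and ESS," *Selection*, 1: 81–88.

[11] Hofbauer, J. and W. H. Sandholm [2002] "On the Global Convergence of Stochastic Fictitious Play," *Econometrica*, 70: 2265–2294.

[12] Hofbauer, J., S. Sorin, and Y. Viossat [2009] "Time Average Replicator and Best-Reply Dynamics," *Mathematics of Operations Research*, 34: 263–269.

[13] Hopkins, E. [2002] "Two Competing Models of How People Learn in Games," *Econometrica*, 70: 2141–2166.

[14] Hu, S., H. Soh, and G. Piliouras [2023] "Heterogeneous Beliefs and Multi-Population Learning in Network Games," arXiv:2301.04929.

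[15] Perepelitsa, M. [2019] "Learning by Fictitious Play in Large Populations," arXiv:1901.02907.

[16] Shapley, L. [1964] "Some Topics in Two-Person Games," in M. Dresher et al., eds., *Advances in Game Theory*. Princeton: Princeton University Press.

[17] Wang, T. [2026] "Sharp Spectral Thresholds for Logit Fixed Points," arXiv:2605.15651.

[18] Zeeman, E. C. [1980] "Population Dynamics from Game Theory," in *Global Theory of Dynamical Systems*, Lecture Notes in Mathematics 819: 471–497.
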